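# On the Sharp Worst-Case Rate of Alternating Minimization for Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the alternating minimization method for two-block convex problems whose objective is a differentiable function plus a separable extended real-valued function. Beck proved that the error after $k$ iterations is eventually at most $8\min\{L_1,L_2\}R^2/(k-1)$, where $L_1,L_2$ are the block Lipschitz constants and $R$ is the radius of the initial level set. We determine the best possible constant in an estimate of this kind. Our bound is $\Lambda R^2/k$ for every $k\ge1$, where $\Lambda$ is an explicit function of $L_1$, $L_2$ and a constant $M\le\sqrt{L_1L_2}$ that measures only the coupling between the blocks. We always have $\Lambda\le M/2$, so neither block Lipschitz constant needs to be finite. When only $L_1$ and $L_2$ are known, the best constant is $L_1L_2/(L_1+L_2)$ as long as the larger of the two is at most $7$ times the smaller, and it exceeds this value otherwise. The threshold disappears if the differentiable term is convex and block smooth on the whole space. For all values of the parameters, we construct problems that attain these constants asymptotically.

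## 1 Introduction and Problem/Model Formulation

Our subject is the two-block problem

$$\min_{\mathbf y\in\mathbb R^{n_1},\,\mathbf z\in\mathbb R^{n_2}}\{H(\mathbf y,\mathbf z)\equiv f(\mathbf y,\mathbf z)+g_1(\mathbf y)+g_2(\mathbf z)\}.\tag{1.1}$$

We write $\mathbf x=(\mathbf y,\mathbf z)$ and $D=\operatorname{dom}g_1\times\operatorname{dom}g_2$, and we denote the two partial gradients of $f$ by $\nabla_1f$ and $\nabla_2f$. The data satisfy the following conditions.

**[A]** $g_1$ and $g_2$ are proper, closed and convex.

**[B]** On $D$, the function $f$ is convex and has a continuous gradient.

**[C]** On $D$, the map $\nabla_1f$ is $L_1$-Lipschitz in $\mathbf y$ for each fixed $\mathbf z$, and $\nabla_2f$ is $L_2$-Lipschitz in $\mathbf z$ for each fixed $\mathbf y$. Here $L_1,L_2\in(0,\infty]$.

We also keep track of how strongly the blocks interact.

**[D]** For a *coupling constant* $M\in(0,\infty]$ and all $(\mathbf y,\mathbf z),(\mathbf y',\mathbf z')\in D$,

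$$|f(\mathbf y,\mathbf z)-f(\mathbf y',\mathbf z)-f(\mathbf y,\mathbf z')+f(\mathbf y',\mathbf z')|\le M\|\mathbf y-\mathbf y'\|\,\|\mathbf z-\mathbf z'\|.$$

For twice continuously differentiable $f$, any bound on the norm of the off-diagonal block of the Hessian can serve as $M$. Condition [D] is not an extra restriction, since it always holds with $M=\sqrt{L_1L_2}$ (Lemma 2.1). We therefore take $M\le\sqrt{L_1L_2}$ throughout. At least one of $L_1,L_2,M$ is required to be finite, and we put $L=\min\{L_1,L_2\}$.

The method under study is the following.

> **The Alternating Minimization (AM) Method**
>
> **Initialization:** $\mathbf y_0\in\operatorname{dom}g_1$ and $\mathbf z_0\in\operatorname{argmin}_{\mathbf z}H(\mathbf y_0,\mathbf z)$.
>
> **General Step** ($k=0,1,\dots$):
> $$\mathbf y_{k+1}\in\operatorname*{argmin}_{\mathbf y}H(\mathbf y,\mathbf z_k),\qquad\mathbf z_{k+1}\in\operatorname*{argmin}_{\mathbf z}H(\mathbf y_{k+1},\mathbf z).$$

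Set $\mathbf x_k=(\mathbf y_k,\mathbf z_k)$ and $\mathbf x_{k+\frac12}=(\mathbf y_{k+1},\mathbf z_k)$. The last standing assumption concerns solvability.

**[E]** Problem (1.1) has a nonempty optimal set $X^*$ and optimal value $H^*$, the block subproblems have minimizers, and

$$R=\sup\{\|\mathbf x-\mathbf x^*\|:H(\mathbf x)\le H(\mathbf x_0),\ \mathbf x^*\in X^*\}<\infty.$$

One further property will be assumed only where this is stated.

**[F]** Conditions [B] and [C] hold on all of $\mathbb R^{n_1}\times\mathbb R^{n_2}$, and not merely on $D$.

For smooth unconstrained problems, Beck and Tetruashvili [2] bounded the error of the AM method by $2LR^2/(k-1)$. Beck [1, Theorem 3.3] treated the model above, with $L_1<\infty$ and no use of [D], and obtained

$$H(\mathbf x_k)-H^*\le\max\left\{2^{-(k-1)/2}(H(\mathbf x_0)-H^*),\ \frac{8LR^2}{k-1}\right\},\qquad k\ge2.\tag{1.2}$$

Both [3, Theorem 6.1] extended this result to Banach spaces. By adding up the progress of the two half-steps, he also reduced the constant $8L$ to $4(1/L_1+1/L_2)^{-1}$. This is the best constant we know of for the general model. Kamri, Hendrickx and Glineur [10], and later the same authors with Necoara [9], computed numerical bounds for smooth unconstrained problems by performance estimation [7]. The computations in [10] improve on [2] by a factor of about two when $L_1=L_2$. Methods with more blocks are analyzed in [5, 8]. For quadratic $f$ there are results of other kinds, such as bounds in terms of the initial distance [4] and exact contraction factors [14].

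This paper finds the optimal constant. In Section 3 we prove that

$$H(\mathbf x_k)-H^*\le\frac{\Lambda R^2}{k}\qquad\text{for all }k\ge1,\tag{1.3}$$

and that $\Lambda$ can be replaced by $\Lambda_0\le\Lambda$ under [F]. With

$$\varphi(\lambda)=\frac{4+2\ln\lambda}{4+\ln\lambda}\quad(\lambda\ge1),\qquad\varphi(\infty)=2,$$

the two constants are given in Table 1.

| regime | $\Lambda_0$ | $\Lambda$ |
|---|---|---|
| $M\le L$ | $M/2$ | $M/2$ |
| $L<M\le\sqrt7L$ | $\dfrac{LM^2}{L^2+M^2}$ | $\dfrac{LM^2}{L^2+M^2}$ |
| $\sqrt7L<M<\infty$ | $\dfrac{LM^2}{L^2+M^2}$ | $\displaystyle\max_{\lambda\ge1}\frac{LM^2\varphi(\lambda)}{\lambda^2L^2+M^2}$ |
| $M=\infty$ | $L$ | $2L$ |

*Table 1: The optimal constants.*

In Section 4 we show that no entry of the table can be lowered, whatever the values of $L_1,L_2,M$. When only $L_1$ and $L_2$ are known, we take $M=\sqrt{L_1L_2}$ and get $\Lambda_0=(1/L_1+1/L_2)^{-1}$. Our constant is then at least $4$ times smaller than that of [1] and at least $2$ times smaller than that of [3]. For $L_1=L_2$ these factors are $16$ and $4$. For weakly coupled blocks the gain is unbounded, and (1.3) applies even when $L_1=L_2=\infty$.

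## 2 Mathematical Preliminaries

The upper bound will come from convex functions of two scalar variables, and the lower bound from two smoothing operations. This section collects the necessary facts.

### 2.1 Convex functions on the unit square

Let $Q=[0,1]^2$ and $\alpha,\beta,\mu\in(0,\infty]$. We say that a convex $C^1$ function $h(s,t)$ on $Q$ has *type* $(\alpha,\beta,\mu)$ if $h_t$ is $\alpha$-Lipschitz in $t$, $h_s$ is $\beta$-Lipschitz in $s$, and

$$|h(s,t)-h(s',t)-h(s,t')+h(s',t')|\le\mu|s-s'|\,|t-t'|.$$

The last condition implies that $h_s$ is $\mu$-Lipschitz in $t$.

**Lemma 2.1.** *A function of type $(\alpha,\beta,\mu)$ is a limit in $C^1(Q)$ of $C^\infty$ functions of the same type, and it also has type $(\alpha,\beta,\sqrt{\alpha\beta})$. In particular, [A]–[C] imply [D] with $M=\sqrt{L_1L_2}$.*

*Proof.* Let $\rho$ be a $C^\infty$ probability density supported in the interior of $Q$. For $\delta\in(0,1)$ put

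$$h^\delta(\mathbf v)=\int_Qh((1-\delta)\mathbf v+\delta\boldsymbol\omega)\rho(\boldsymbol\omega)\,d\boldsymbol\omega .$$

These functions are $C^\infty$, have the same type as $h$, and tend to $h$ in $C^1(Q)$ as $\delta\to0$. Convexity gives $(h^\delta_{st})^2\le h^\delta_{ss}h^\delta_{tt}\le\alpha\beta$. Integrating $h^\delta_{st}$ over a rectangle and letting $\delta\to0$ proves the second claim. For the last claim, take $h(s,t)=f(\mathbf y+s(\mathbf y'-\mathbf y),\mathbf z+t(\mathbf z'-\mathbf z))$. □

### 2.2 The constants $\Lambda_0$ and $\Lambda$

For $\mathbf r=(r_1,r_2)$ with positive entries, let

$$m(\mathbf r)=\min\{L_1r_1^2,\ L_2r_2^2,\ Mr_1r_2\},\qquad\lambda(\mathbf r)=\frac{Mr_1r_2}{m(\mathbf r)}\in[1,\infty].$$

We define

$$\Lambda_0=\sup_{\|\mathbf r\|=1}m(\mathbf r),\qquad\Lambda=\sup_{\|\mathbf r\|=1}m(\mathbf r)\varphi(\lambda(\mathbf r)).\tag{2.1}$$

Since $1\le\varphi\le2$, we have $\Lambda_0\le\Lambda\le2\Lambda_0$.

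**Lemma 2.2.** *The constants (2.1) are those of Table 1, and $\Lambda>\Lambda_0$ exactly when $M>\sqrt7L$.*

*Proof.* If $M=\infty$, then exactly one $L_i$ is finite, $m(\mathbf r)=Lr_i^2$ and $\varphi(\lambda(\mathbf r))=2$. This gives the last row.

If $M\le L$, then $\varphi(\lambda)\le\lambda$ yields $m(\mathbf r)\varphi(\lambda(\mathbf r))\le Mr_1r_2\le M/2$. At $r_1=r_2$ we have $m(\mathbf r)=M/2$. This gives the first row.

Now let $L=L_1<M<\infty$, and put $m_i(\lambda)=(1/L_i+\lambda^2L_i/M^2)^{-1}$. We claim that $m_1(\lambda)$ is the largest value of $m(\mathbf r)$ over unit vectors with $\lambda(\mathbf r)=\lambda$. This value is attained at $r_2/r_1=\lambda L_1/M$. If $\lambda=1$, every admissible vector has $r_2/r_1\le L_1/M<1$, and $m(\mathbf r)=Mr_1r_2$ increases with this ratio. If $\lambda>1$, the only other candidate occurs for $L_2<\infty$ and has $r_1/r_2=\lambda L_2/M$. Its value $m_2(\lambda)$ satisfies

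$$\frac1{m_2(\lambda)}-\frac1{m_1(\lambda)}=(L_2-L_1)\left(\frac{\lambda^2}{M^2}-\frac1{L_1L_2}\right)\ge0.$$

The claim follows, so $\Lambda_0=m_1(1)$ and $\Lambda=\max_{\lambda\ge1}m_1(\lambda)\varphi(\lambda)$. The derivative of $\ln(m_1\varphi)$ with respect to $u=\ln\lambda$ is

$$\frac2{(2+u)(4+u)}-\frac{2L^2e^{2u}}{M^2+L^2e^{2u}}.$$

It is decreasing, and it is positive at $u=0$ exactly when $M^2>7L^2$. □

### 2.3 Two smoothing operations

For $\delta>0$, the quadratic smoothing of the maximum, in the sense of [12], is

$$S_\delta(u,v)=\max_{0\le\pi\le1}\{\pi u+(1-\pi)v+\delta\pi(1-\pi)\}.$$

This function is convex, $C^1$ and nondecreasing in each argument. Its gradient is $(\pi,1-\pi)$, where $\pi$ is the projection of $\frac12+\frac{u-v}{2\delta}$ onto $[0,1]$. Moreover,

$$0\le S_\delta(u,v)-\max\{u,v\}\le\frac\delta4,\qquad S_\delta(u,v)=\max\{u,v\}\ \text{ if }|u-v|\ge\delta.\tag{2.2}$$

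Suppose that $u$ and $v$ are functions on a convex set whose gradients are $C$-Lipschitz and have norm at most $K$. Then $\pi$ is $K/\delta$-Lipschitz, and hence

$$S_\delta(u,v)\text{ has a }(C+2K^2/\delta)\text{-Lipschitz gradient.}\tag{2.3}$$

Next, let $V$ be convex and $K$-Lipschitz on a Euclidean space, and let $w>0$. We use the Moreau envelope [11]

$$V_w(\mathbf x)=\min_{\mathbf x'}\left\{V(\mathbf x')+\frac{K^2}{2w}\|\mathbf x-\mathbf x'\|^2\right\}.\tag{2.4}$$

It is convex, satisfies $V-w/2\le V_w\le V$, and has the same minimizers and minimal value as $V$. Its gradient is $K^2/w$-Lipschitz and has norm at most $K$.

## 3 Convergence Analysis

### 3.1 The progress of one half-step

We examine each half-step on the rectangle spanned by the current point and an optimal solution. In the next lemma, $t$ moves the block being updated and $s$ moves the frozen block. The numbers $a$ and $b$ stand for the errors before and after the half-step.

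Part (i) is the familiar argument of moving toward an optimal point [13], which was applied to the AM method in [3]. Part (iv) is a variant of the blockwise cocoercivity inequality [9, Lemma 2.2]. The new estimates are (ii) and (iii).

**Lemma 3.1.** *Let $h$ have type $(\alpha,\beta,\mu)$, and suppose that*

$$h(0,0)=a,\qquad h(1,1)=0,\qquad h_s(0,0)\ge0,\qquad h(0,t)\ge b>0\quad(0\le t\le1).\tag{3.1}$$

*(i) If $\alpha<\infty$, then $b\le\alpha/2$ and $\dfrac1b-\dfrac1a\ge\dfrac1{2\alpha-\min\{a,\alpha\}}$.*

*(ii) If $\mu<\infty$, then $b<\mu$ and $\dfrac1b-\dfrac1a\ge\dfrac1{2\mu}$.*

*(iii) If $\beta\le\mu<\infty$, then $\dfrac1b-\dfrac1a\ge\dfrac1{\sigma+b}$, where $\sigma=\beta\left(2+\ln\dfrac\mu\beta\right)$.*

*(iv) Suppose that $\beta<\infty$ and that $h$ extends to a convex $C^1$ function on $\mathbb R^2$ for which $h_s(\cdot,0)$ is $\beta$-Lipschitz. Then the inequality in (iii) holds with $\sigma=2\beta$.*

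*Proof.* The gradient inequality between $(0,t)$ and $(1,1)$ reads

$$h(0,t)+h_s(0,t)+(1-t)h_t(0,t)\le0.\tag{3.2}$$

(i) At $t=0$, inequality (3.2) gives $h_t(0,0)\le-a$. Hence $b\le(1-t)a+\alpha t^2/2$ for all $t\in[0,1]$. Taking $t=1$ gives $b\le\alpha/2$, which also settles the case $a\ge\alpha$. If $a<\alpha$, taking $t=a/\alpha$ gives $b\le a-a^2/(2\alpha)$, which is equivalent to the asserted inequality.

For the remaining parts, let $T\ge0$, write $t=T/(1+T)$, and define

$$U(T)=(1+T)(h(0,t)-b),\qquad P(T)=h_s(0,0)-h_s(0,t).$$

Then $U\ge0$, $U(0)=a-b$ and $P(0)=0$. By (3.1) and (3.2),

$$U'(T)=h(0,t)+(1-t)h_t(0,t)-b\le P(T)-b.\tag{3.3}$$

(ii) Since $P(T)\le\mu T/(1+T)$, integrating (3.3) gives

$$0\le a-b+(\mu-b)T-\mu\ln(1+T)\qquad(T\ge0).$$

Letting $T\to\infty$ shows that $\tau=b/\mu$ is less than $1$. With $T=\tau/(1-\tau)$ we obtain

$$a-b\ge\mu\sum_{n\ge2}\frac{\tau^n}n\ge\mu\sum_{n\ge2}\frac{\tau^n}{2^{n-1}}=\frac{b^2}{2\mu-b}.$$

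This rearranges to $1/b-1/a\ge1/(2\mu)$.

(iii) We first show that for every $\kappa>0$,

$$2\int_\kappa^{2\kappa}P(T)\,dT-\big[U(0)-2U(\kappa)+U(2\kappa)\big]\le\sigma\kappa^2.\tag{3.4}$$

The proof of (3.4) uses only the type of $h$, and not (3.1). Its left-hand side is continuous under $C^1$ convergence, so by Lemma 2.1 we may assume that $h$ is $C^\infty$. Then

$$P'=-(1-t)^2h_{st}(0,t),\qquad U''=(1-t)^3h_{tt}(0,t).$$

From $|h_{st}|\le\mu$ and $h_{st}^2\le\beta h_{tt}$ we get $P'\le\mu$ and $U''\ge(P')^2/\beta$. Integration by parts shows that the left-hand side of (3.4) equals

$$\int_0^\kappa(2\kappa P'-TU'')\,dT+\int_\kappa^{2\kappa}(2\kappa-T)(2P'-U'')\,dT.$$

Put $T_0=\kappa\beta/\mu\le\kappa$. We replace $U''$ by $(P')^2/\beta$ and maximize the integrands over $P'\le\mu$.

- On $[0,T_0]$ the integrand is at most $2\kappa\mu-T\mu^2/\beta$, whose integral is $\frac32\beta\kappa^2$.
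- On $[T_0,\kappa]$ it is at most $\beta\kappa^2/T$, whose integral is $\beta\kappa^2\ln(\mu/\beta)$.
- On $[\kappa,2\kappa]$ it is at most $\beta(2\kappa-T)$, whose integral is $\frac12\beta\kappa^2$.

The three bounds add up to $\sigma\kappa^2$, which proves (3.4).

We return to the original function $h$. By (3.3),

$$2\int_\kappa^{2\kappa}P(T)\,dT\ge2U(2\kappa)-2U(\kappa)+2\kappa b.$$

Together with (3.4) and $U(2\kappa)\ge0$, this yields $a-b\ge2\kappa b-\sigma\kappa^2$. The choice $\kappa=b/\sigma$ gives $a\ge b+b^2/\sigma$, which is the assertion.

(iv) The convex function $\tilde h(s,t)=h(s,t)-sh_s(0,0)$ satisfies $\tilde h(1,1)\le0$ and $\tilde h(-T,0)\le a+\beta T^2/2$. Since $(0,t)=t(1,1)+(1-t)(-T,0)$, convexity gives $(1+T)b\le a+\beta T^2/2$. The choice $T=b/\beta$ gives $a\ge b+b^2/(2\beta)$. □

### 3.2 The rate of convergence

We now add up these estimates. Whenever part (iii) or (iv) is needed, we treat the half-step together with its successor.

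**Theorem 3.1** (rate of convergence of the AM method). *Suppose that [A]–[E] hold. Then every sequence produced by the AM method satisfies*

$$H(\mathbf x_k)-H^*\le\frac{\Lambda R^2}k\qquad\text{for all }k\ge1.$$

*If [F] holds as well, then $\Lambda$ can be replaced by $\Lambda_0$.*

*Proof.* Let $A_j=H(\mathbf x_{j/2})-H^*$. This sequence is nonincreasing, and we may assume that $A_{2k}>0$. Put $C=\Lambda_0R^2$ if [F] holds, and $C=\Lambda R^2$ otherwise. Fix $\mathbf x^*=(\mathbf y^*,\mathbf z^*)\in X^*$.

*Reduction to the square.* Let $j<2k$ and write $\mathbf x_{j/2}=(\mathbf y,\mathbf z)$. Suppose that the next half-step updates $\mathbf z$; the other case is symmetric. Then $\mathbf y$ minimizes $H(\cdot,\mathbf z)$.

Put $r_1=\|\mathbf y-\mathbf y^*\|$ and $r_2=\|\mathbf z-\mathbf z^*\|$, so that $\|\mathbf r\|\le R$. Both numbers are positive, because $r_1=0$ would force $A_{j+1}=0$ and $r_2=0$ would force $A_j=0$. Define

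$$\begin{aligned}h(s,t)={}&f(\mathbf y+s(\mathbf y^*-\mathbf y),\ \mathbf z+t(\mathbf z^*-\mathbf z))-H^*\\&+(1-s)g_1(\mathbf y)+sg_1(\mathbf y^*)+(1-t)g_2(\mathbf z)+tg_2(\mathbf z^*).\end{aligned}$$

This function has type $(\alpha,\beta,\mu)=(L_2r_2^2,\ L_1r_1^2,\ Mr_1r_2)$. By the convexity of $g_1$ and $g_2$, it is at least $H-H^*$ at the corresponding point, with equality at the corners of $Q$. Hence $h(s,0)\ge h(0,0)$, and (3.1) holds with $a=A_j$ and $b=A_{j+1}$. Under [F], the same formula provides the extension required in Lemma 3.1(iv). Finally, (2.1) gives

$$\min\{\alpha,\beta,\mu\}=m(\mathbf r)\le\Lambda_0R^2\le C.$$

*Case 1: $m(\mathbf r)=\alpha$ or $m(\mathbf r)=\mu$.* Part (i) or part (ii) of Lemma 3.1 yields

$$\frac1{A_{j+1}}\ge\frac1{A_j}+\frac1{2C},\qquad A_{j+1}\le C.\tag{3.5}$$

*Case 2: $m(\mathbf r)=\beta<\min\{\alpha,\mu\}$ and $j\le2k-2$.* Put $\sigma=2\beta$ under [F], and $\sigma=\beta(2+\ln(\mu/\beta))\in[2\beta,\infty]$ otherwise. Part (iii) or part (iv) gives

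$$\frac1{A_{j+1}}-\frac1{A_j}\ge\frac1{\sigma+b},$$

which is trivial if $\sigma=\infty$. The following half-step updates $\mathbf y$, which has not moved. So part (i) applies to that half-step with $\beta$ in the role of $\alpha$. It gives $A_{j+2}\le\beta/2$ and

$$\frac1{A_{j+2}}-\frac1{A_j}\ge\frac1{\sigma+b}+\frac1{2\beta-\min\{b,\beta\}}\ge\frac1\sigma+\frac1{2\beta}.$$

To check the last inequality, recall that $\sigma\ge2\beta$. If $b\ge\beta$, the second fraction alone equals $1/\beta$. If $b<\beta$, use $\frac b{2\beta(2\beta-b)}\ge\frac b{\sigma(\sigma+b)}$.

The quantity $1/\sigma+1/(2\beta)$ equals $1/m(\mathbf r)$ under [F], and $1/(m(\mathbf r)\varphi(\lambda(\mathbf r)))$ otherwise. By (2.1), we conclude that

$$\frac1{A_{j+2}}\ge\frac1{A_j}+\frac1C,\qquad A_{j+2}\le\frac C2.\tag{3.6}$$

*Summation.* Start at $j=0$. As long as $j\le2k-2$, advance $j$ by one in Case 1 and by two in Case 2. By the second inequalities in (3.5) and (3.6), the relation

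$$\frac1{A_j}\ge\frac{j+1}{2C}$$

holds after the first advance. By the first inequalities, every later advance preserves it. The process stops at $j=2k-1$ or $j=2k$, and therefore $1/A_{2k}\ge1/A_j\ge k/C$. □

**Remark 3.1.** In contrast with (1.2), the bound has no term involving $H(\mathbf x_0)-H^*$. It also contains the estimate

$$H(\mathbf x_k)-H^*\le\frac{MR^2}{2k}.$$

The constant $M$ does not change when a function of only one block is added to $f$. It can be far smaller than $L$ even without such terms. For example, take $f=\frac12\|\mathbf B\mathbf y-\mathbf B^{-1}\mathbf z\|^2$ with $\mathbf B=\operatorname{diag}(c,1/c)$ and $c\ge1$. Then $L_1=L_2=c^2$, while $M=1$.

## 4 Sharpness of the Efficiency Estimate

We now construct problems on which the method gains essentially no more than Section 3 guarantees. The iterates follow a prescribed polygonal path and stay at a constant distance from the solution. We first build a local model for each half-step. We then glue the models together along the path, and rescale the result.

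Until Section 4.4, the numbers $\lambda\in[1,\infty)$ and $\varepsilon\in(0,\frac14]$ are fixed, and $\sigma=2+\ln\lambda$. Note that $2\le\sigma\le2\lambda$. The integer $k$ is taken sufficiently large in terms of $\lambda$ and $\varepsilon$, and the constants in $O(\cdot)$ depend only on these two numbers.

### 4.1 A function of two variables

Let $\Omega=[0,\infty)^2$ if $\lambda>1$, and $\Omega=\mathbb R^2$ if $\lambda=1$. On $\Omega$ define

$$E(s,t)=\begin{cases}0,&t\ge s+2,\\[2pt]\frac12(s+2-t)^2,&s+1\le t\le s+2,\\[2pt]\frac12+(s+1)\ln\frac{s+1}t,&\frac{s+1}\lambda<t<s+1,\\[2pt](s+1)\ln\lambda+\frac12(s+2-\lambda t)^2,&\frac s\lambda\le t\le\frac{s+1}\lambda,\\[2pt]\sigma(s+1)-2\lambda t,&t\le\frac s\lambda.\end{cases}$$

The three middle pieces correspond to the three intervals in the proof of (3.4). For $\lambda=1$ the logarithmic piece is absent, and $E$ is a one-sided Huber function of $s-t$. Huber functions are also the worst-case examples for the gradient method in [7].

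**Lemma 4.1.** *On $\Omega$, the function $E$ is convex and $C^1$, with $0\le E_s\le\sigma$ and $-2\lambda\le E_t\le0$. The derivative $E_s$ is $1$-Lipschitz in $s$, and $E_t$ is $\lambda^2$-Lipschitz in $t$. Furthermore,*

$$\max\{0,\ \sigma(s+1)-2\lambda t\}\le E(s,t)\le\sigma\max\{0,\ s+2-t\}.\tag{4.1}$$

*Proof.* Adjacent formulas have the same value and gradient on their common boundary:

| boundary | value | gradient |
|---|---|---|
| $t=s+2$ | $0$ | $(0,0)$ |
| $t=s+1$ | $\frac12$ | $(1,-1)$ |
| $\lambda t=s+1$ | $\frac12+(s+1)\ln\lambda$ | $(1+\ln\lambda,-\lambda)$ |
| $\lambda t=s$ | $2+(s+1)\ln\lambda$ | $(\sigma,-2\lambda)$ |

On the three middle pieces the Hessian is $\mathbf v\mathbf v^T$, where $\mathbf v$ is, respectively,

$$(1,-1),\qquad\left(\frac1{\sqrt{s+1}},-\frac{\sqrt{s+1}}t\right),\qquad(1,-\lambda).$$

In each case $v_1^2\le1$ and $v_2^2\le\lambda^2$; on the logarithmic piece this uses $s\ge0$. Convexity and the Lipschitz bounds follow. Both partial derivatives are monotone in $t$, which gives their ranges.

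The lower bound in (4.1) is the maximum of two tangent planes. For $\lambda=1$, the upper bound follows from $E(s,s+2)=0$ and $E_t\ge-2$. For $\lambda>1$, it follows from convexity in $t$ on $[0,s+2]$, because $E(s,0)=\sigma(s+1)$ and $E(s,s+2)=0$. □

### 4.2 The local models

Let $N=2k$. We use coordinates $\xi_0,\dots,\xi_{N+1}$, with unit vectors $\mathbf e_0,\dots,\mathbf e_{N+1}$. The even coordinates form $\mathbf y$ and the odd coordinates form $\mathbf z$. Set

$$D=\begin{cases}\mathbb R^{N+2},&\lambda=1,\\(-\infty,1]^{N+2},&\lambda>1,\end{cases}$$

and let $g_1,g_2$ be the indicator functions of the two factors of $D$. The intended iterates are

$$\mathbf x_{j/2}=\mathbf p_j\equiv\mathbf e_j+\mathbf e_{j+1},\qquad0\le j\le N.$$

Starting from $a_0=1/(\varepsilon k)$, define positive numbers $a_j$ and $c_j$ by

$$\begin{aligned}a_{j+1}&=a_j-a_j^2/2,&c_j&=a_j&&(j\text{ even}),\\a_{j+1}+a_{j+1}^2/\sigma&=a_j,&c_j&=2\lambda a_{j+1}/\sigma&&(j\text{ odd}).\end{aligned}$$

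The increment $1/a_{j+1}-1/a_j$ equals $1/(2-a_j)$ for even $j$ and $1/(\sigma+a_{j+1})$ for odd $j$. Consequently,

$$\frac1{a_N}=\left(\varepsilon+\frac1{\varphi(\lambda)}\right)k+O(1).\tag{4.2}$$

For large $k$ and $j\le N+1$, we thus have

$$\frac1{2k}\le a_j\le\frac1{\varepsilon k},\qquad0\le a_j-a_{j+1}\le\frac{a_0^2}2,\qquad a_{j+1}\le c_j\le\lambda a_j.\tag{4.3}$$

In particular, $a_0^2/a_j=O(1/k)$ uniformly in $j\le N+1$.

Let $\ell_j(\mathbf x)=a_j-c_j(1-\xi_j)$. For even $j$ we have $\ell_j=a_j\xi_j$. For odd $j$ we have $\ell_j\le a_j-a_{j+1}(1-\xi_j)$ on $D$, with equality if $\lambda=1$. In both cases,

$$\ell_j\le\max\{0,a_j\xi_j\}+a_0^2/2\quad\text{on }D.\tag{4.4}$$

For $0\le j\le N$, put $\kappa_j=a_{j+1}/\sigma$ and define the local model

$$F_j=\begin{cases}S_{a_j^2/2}(\ell_j,\ell_{j+1}),&j\text{ even},\\[4pt]\ell_{j+1}+\kappa_j^2E\left(\dfrac{1-\xi_{j+1}}{\kappa_j},\dfrac{1-\xi_j}{\kappa_j}\right),&j\text{ odd}.\end{cases}$$

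For odd $j$, the first piece of $E$ gives $F_j=\ell_{j+1}$ and the last piece gives $F_j=\ell_j$.

**Lemma 4.2.** *For large $k$, the following statements hold on $D$.*

*(a) $F_j$ is convex and $C^1$, satisfies $\|\nabla F_j\|\le2\lambda a_0$, and has block Lipschitz constants $1$ in $\mathbf y$ and $\lambda^2$ in $\mathbf z$.*

*(b) $F_j(\mathbf p_j)=a_j$, and*
$$\max\{\ell_j,\ell_{j+1}\}\le F_j\le\max\{0,\ a_j\xi_j,\ a_{j+1}\xi_{j+1}\}+a_0^2.$$

*(c) If $\{i,i'\}=\{j,j+1\}$, $\xi_i\ge1-\frac1{4\lambda}$ and $\xi_{i'}\le\frac35$, then $F_j(\mathbf x)=\ell_i(\mathbf x)$.*

*Proof.* The function $F_j$ depends on one coordinate from each block. Its two partial derivatives lie in $[0,c_j]$ and $[0,c_{j+1}]$, which gives the gradient bound.

Let $j$ be even. The formula for $\nabla S_\delta$ gives the block Lipschitz constants $c_j^2/a_j^2=1$ and $c_{j+1}^2/a_j^2\le\lambda^2$, so (a) holds. At $\mathbf p_j$ we have $\ell_j-\ell_{j+1}=a_j^2/2$, so (b) follows from (2.2) and (4.4). Under the hypothesis of (c), relations (4.3) and (4.4) give

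$$\ell_i-\ell_{i'}\ge\tfrac34a_i-\tfrac35a_{i'}-\tfrac12a_0^2\ge\tfrac3{20}a_i-a_0^2\ge a_j^2/2$$

for large $k$. Hence (2.2) applies.

Let $j$ be odd. Then (a) follows from Lemma 4.1. Also $F_j(\mathbf p_j)=a_{j+1}+\sigma\kappa_j^2=a_j$, and (4.1) becomes

$$\max\{\ell_j,\ell_{j+1}\}\le F_j\le a_{j+1}\max\{\xi_{j+1},\ \xi_j+2\kappa_j\}.$$

Since $2\kappa_ja_{j+1}\le a_0^2$, this proves (b). In (c), if $i=j$, then $\lambda(1-\xi_j)\le\frac14\le1-\xi_{j+1}$, so the last piece of $E$ is in force. If $i=j+1$, then $\xi_{j+1}-\xi_j\ge\frac3{20}\ge2\kappa_j$, so the first piece is in force. □

### 4.3 Gluing the local models

Let $G=\max_{0\le j\le N}F_j$. For $1\le i\le N$, let $I_i$ be the segment $[\mathbf p_{i-1},\mathbf p_i]$, and put $I_0=\{\mathbf p_0\}$ and $I_{N+1}=\{\mathbf p_N\}$. The union of these sets is a polygonal path $\Gamma$. The function $G$ need not be differentiable, but the next lemma shows that it is differentiable near $\Gamma$. Put $\theta=\varepsilon/(8\lambda^2)$.

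**Lemma 4.3.** *Let $\mathbf q\in I_i$, and let $\mathbf p_j$ be an endpoint of $I_i$ nearest to $\mathbf q$. For large $k$, we have $G(\mathbf x)=F_j(\mathbf x)$ whenever $\mathbf x\in D$ and $\|\mathbf x-\mathbf q\|<\theta$. In particular, $G(\mathbf p_j)=a_j$ for $0\le j\le N$.*

*Proof.* We have $i\in\{j,j+1\}$, and the coordinates of $\mathbf x$ satisfy

$$\xi_i\ge1-\theta,\qquad\xi_l\le\tfrac12+\theta\le\tfrac35\ \text{ for }l\notin\{j,j+1\},\qquad\xi_l\le\theta\ \text{ for }|l-i|\ge2.$$

Therefore $F_j(\mathbf x)\ge\ell_i(\mathbf x)\ge(1-\lambda\theta)a_i\ge(1-\frac1{8\lambda})a_i$. Fix $n\ne j$.

Suppose first that $\xi_l\ge1-\frac1{4\lambda}$ for some $l\in\{n,n+1\}$. Then $l\in\{j,j+1\}$, and the other element of $\{n,n+1\}$ lies outside $\{j,j+1\}$. Parts (c) and (b) of Lemma 4.2 give $F_n(\mathbf x)=\ell_l(\mathbf x)\le F_j(\mathbf x)$.

Otherwise, consider any $l\in\{n,n+1\}$. If $|l-i|\le1$, then $a_l\xi_l\le(1-\frac1{4\lambda})a_i+a_0^2$. If $|l-i|\ge2$, then $a_l\xi_l\le a_0\theta\le a_i/4$. So Lemma 4.2(b) gives, for large $k$,

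$$F_n(\mathbf x)\le\left(1-\tfrac1{4\lambda}\right)a_i+2a_0^2\le F_j(\mathbf x).\qquad\square$$

Away from $\Gamma$ we cover $G$ by a convex function of very small curvature. This produces the required problem.

**Lemma 4.4.** *For large $k$, there is a strongly convex $C^1$ function $f$ on $D$ for which problem (1.1), started at $\mathbf x_0=\mathbf p_0$, has the following properties.*

*(i) Conditions [A]–[E] hold with $(L_1,L_2,M)=(1+\varepsilon)(1,\lambda^2,\lambda)$.*

*(ii) $X^*=\{\mathbf 0\}$, and $H(\mathbf x)\le H(\mathbf x_0)$ implies $\|\mathbf y\|,\|\mathbf z\|\le1+2\varepsilon$.*

*(iii) The AM iterates are unique, $\mathbf x_{j/2}=\mathbf p_j$ for $0\le j\le N$, and*
$$H(\mathbf x_k)-H^*\ge(1-4\varepsilon)\frac{\varphi(\lambda)}k.$$

*Proof.* *The covering function.* Let $\eta=\varepsilon a_N$ and $K=a_0/\varepsilon$, and define

$$V(\mathbf x)=\max\Big\{\max_{0\le i\le N+1}\big[a_i\xi_i+\eta\operatorname{dist}(\mathbf x,I_i)\big],\ \ \eta(2+\|\mathbf x\|),\ \ K(\|\mathbf y\|-1),\ \ K(\|\mathbf z\|-1)\Big\}.$$

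This function is convex and $K$-Lipschitz. Since $\operatorname{dist}(\mathbf 0,I_i)\le\sqrt2$, we have $\min V=V(\mathbf 0)=2\eta$. We also have

$$V(\mathbf p_j)\le a_j\quad(0\le j\le N),\qquad V\ge G-a_0^2+\eta\operatorname{dist}(\cdot,\Gamma)\ \text{ on }D.\tag{4.5}$$

For the first inequality, note that $\mathbf p_j\in I_j\cap I_{j+1}$. So the terms with $i=j,j+1$ equal $a_j$ and $a_{j+1}$ at $\mathbf p_j$, while every other term is at most $4\eta\le a_N$. The second inequality follows from Lemma 4.2(b) and $\operatorname{dist}(\mathbf x,\Gamma)\le2+\|\mathbf x\|$.

Let $w=\eta\theta/8$, which is of exact order $1/k$. With the envelope (2.4), put $\Phi=V_w-w$. Then

$$V-2w\le\Phi\le V-w,\qquad\min\Phi=\Phi(\mathbf 0)=2\eta-w.\tag{4.6}$$

The norm and the Lipschitz constant of $\nabla\Phi$ are both $O(1/k)$. On $D$, define the convex function

$$f_0=S_w(G,\Phi).$$

*Smoothness.* Where $\operatorname{dist}(\mathbf x,\Gamma)>\theta/2$, relations (4.5) and (4.6) give $\Phi-G\ge2w-a_0^2\ge w$ for large $k$. Hence $f_0=\Phi$ there. Where $\operatorname{dist}(\mathbf x,\Gamma)<\theta$, Lemma 4.3 shows that $f_0$ agrees locally with $S_w(F_j,\Phi)$ for a single $j$.

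These two relatively open sets cover $D$, so $f_0$ is $C^1$. Apply (2.3) in each block separately and use Lemma 4.2(a). This shows that $f_0$ has block Lipschitz constants $1+O(1/k)$ and $\lambda^2+O(1/k)$ locally. Since $D$ is convex, the same constants are valid on all of $D$.

*Minimizers.* By (2.2), (4.5), (4.6) and Lemma 4.3, we have $f_0(\mathbf p_j)=a_j$. Since $f_0\ge G\ge\ell_j$, the point $\mathbf p_j$ minimizes $f_0$ over $D\cap\{\xi_j=1\}$. In particular, when the block containing $\xi_j$ is frozen at $\mathbf e_j$, the choice $\mathbf e_{j+1}$ is optimal for the other block. Moreover, $f_0\ge\Phi$, with equality at $\mathbf 0$ because $\operatorname{dist}(\mathbf 0,\Gamma)\ge1$. So $\mathbf 0$ minimizes $f_0$.

*Uniqueness.* Associate with $\mathbf x$ the polynomials $Y(u)=\sum_{j\text{ even}}\xi_ju^j$ and $Z(u)=\sum_{j\text{ odd}}\xi_ju^j$, and put

$$\Psi(\mathbf x)=\int_0^1\big(Y^2-2uYZ+Z^2\big)\,du.$$

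The integrand equals both $(Y-uZ)^2+(1-u^2)Z^2$ and $(Z-uY)^2+(1-u^2)Y^2$. Hence $\Psi$ is a positive definite quadratic form. The same identities show that, with one block frozen at $\mathbf e_j$ and $j\le N$, it is minimized when the other block is $\mathbf e_{j+1}$.

Let $f=f_0+\nu\Psi$, where $\nu>0$ is so small that $\nu\|\nabla^2\Psi\|\le1/k$ and $\nu\Psi(\mathbf p_0)\le w$. Then $f$ is strongly convex and $X^*=\{\mathbf 0\}$. All block minimizers are unique, and $\mathbf x_{j/2}=\mathbf p_j$ for $j\le N$.

*The estimates.* If $H(\mathbf x)\le H(\mathbf x_0)$, then

$$V(\mathbf x)\le H(\mathbf x)+2w\le a_0+3w\le2a_0.$$

The last two terms in the definition of $V$ now give (ii). Property (i) follows from the smoothness estimate and Lemma 2.1. Finally,

$$H(\mathbf x_k)-H^*\ge a_N-2\eta=(1-2\varepsilon)a_N.$$

By (4.2), the limit of $ka_N$ is at least $\varphi(\lambda)/(1+2\varepsilon)$. This proves (iii). □

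### 4.4 The worst-case constant

Fix $L_1,L_2,M$ as in Section 1. Let $W_k$ be the supremum of $(H(\mathbf x_k)-H^*)/R^2$ over all dimensions, all problems satisfying [A]–[E] with these constants and with $R>0$, and all AM sequences. Let $W_k^0$ be the same supremum over the problems that also satisfy [F].

**Theorem 4.1** (optimality of the constants). *For all admissible $L_1,L_2,M$,*

$$\sup_{k\ge1}kW_k=\lim_{k\to\infty}kW_k=\Lambda,\qquad\sup_{k\ge1}kW_k^0=\lim_{k\to\infty}kW_k^0=\Lambda_0.$$

*Both statements remain true if only problems with uniquely determined iterates are admitted. The second remains true if, in addition, $g_1=g_2=0$.*

*Proof.* Theorem 3.1 gives $kW_k\le\Lambda$ and $kW_k^0\le\Lambda_0$, so only the lower limits need to be bounded.

First let $M<\infty$. Fix a unit vector $\mathbf r$ with positive entries, and write $m=m(\mathbf r)$ and $\lambda=\lambda(\mathbf r)$. Take the problem of Lemma 4.4 and rescale it to

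$$\tilde H(\mathbf y,\mathbf z)=\frac m{1+\varepsilon}\,H(\mathbf y/r_1,\mathbf z/r_2).$$

The iterates rescale in the same way. The new problem has $R\le1+2\varepsilon$, and its three constants are

$$\frac m{r_1^2},\qquad\frac{m\lambda^2}{r_2^2},\qquad\frac{m\lambda}{r_1r_2}.$$

If $\lambda=1$, these are at most $L_1,L_2,M$ by the definition of $m$. If $m=L_1r_1^2$, they equal $L_1$, $M^2/L_1$ and $M$, and we know that $M^2/L_1\le L_2$. In either case,

$$\liminf_{k\to\infty}kW_k\ge\frac{1-4\varepsilon}{(1+\varepsilon)(1+2\varepsilon)^2}\,m\,\varphi(\lambda).\tag{4.7}$$

In the remaining case $m=L_2r_2^2$, take the problem of Lemma 4.4 built for $k+1$ iterations. Interchange its blocks, start it at $\mathbf p_1$, and then rescale. The constants are admissible by the symmetric computation, and the initial level set can only shrink. After $k$ iterations the method reaches $\mathbf p_{2k+1}$, whose value is at least that of $\mathbf p_{2k+2}$. So (4.7) holds again.

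Letting $\varepsilon\to0$ and taking the supremum over $\mathbf r$ gives $\liminf kW_k\ge\Lambda$.

For $W_k^0$, apply the same rescaling to the problem with $\lambda=1$, whatever the value of $\lambda(\mathbf r)$. This problem has $g_1=g_2=0$ and satisfies [F]. Its rescaled constants $m/r_1^2$, $m/r_2^2$ and $m/(r_1r_2)$ are admissible. Hence $\liminf kW_k^0\ge m(\mathbf r)$ for every $\mathbf r$, and so $\liminf kW_k^0\ge\Lambda_0$.

Finally, let $M=\infty$. The class then contains the classes with the same $L_1,L_2$ and any finite coupling constant. By Table 1, their constants $\Lambda_0$ and $\Lambda$ tend to $L$ and $2L$ as the coupling constant tends to infinity. This completes the proof. □

**Remark 4.1.** The examples satisfy all the hypotheses of [1], since $g_1$ and $g_2$ are indicators of closed convex sets. Taking $M=\sqrt{L_1L_2}$ therefore gives the optimal constant for the model of that paper. It equals $L_1L_2/(L_1+L_2)$ exactly when $\max\{L_1,L_2\}\le7\min\{L_1,L_2\}$, and it equals $2L_1$ when $L_2=\infty$. For the smooth unconstrained model of [2], the optimal constant is $L_1L_2/(L_1+L_2)$ at every ratio.

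**Remark 4.2.** Drori [6] showed that a smooth convex function on a half-plane need not have a convex extension to the plane with the same smoothness constant. The gap between $\Lambda$ and $\Lambda_0$ measures the effect of this phenomenon on the AM method. It appears only for $M>\sqrt7L$, and it never exceeds a factor of two.

**Remark 4.3.** The sharpness in Theorem 4.1 concerns bounds that are uniform in $k$ and in the dimension. The examples depend on $k$, and their dimension grows linearly with $k$. We do not determine the exact value of $W_k$ for an individual $k$, or the best constant in a fixed dimension.

## References

[1] A. Beck. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM J. Optim.*, 25(1):185–209, 2015. Numbering follows the preprint of August 7, 2014.

[2] A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM J. Optim.*, 23(4):2037–2060, 2013.

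[3] J. W. Both. On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces. arXiv:1911.00404, 2019.

[4] A. Chambolle and T. Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI J. Comput. Math.*, 1:29–54, 2015.

[5] J. Diakonikolas and L. Orecchia. Alternating randomized block coordinate descent. In *Proceedings of the 35th International Conference on Machine Learning*, PMLR 80, pages 1224–1232, 2018.

[6] Y. Drori. On the properties of convex functions over open sets. arXiv:1812.02419, 2018.

[7] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 145:451–482, 2014.

[8] M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo. Iteration complexity analysis of block coordinate descent methods. *Math. Program.*, 163:85–114, 2017.

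[9] Y. Kamri, F. Glineur, J. M. Hendrickx, and I. Necoara. On the worst-case analysis of cyclic block coordinate descent type algorithms. arXiv:2507.16675, 2025.

[10] Y. Kamri, J. M. Hendrickx, and F. Glineur. On the worst-case analysis of cyclic coordinate-wise algorithms on smooth convex functions. arXiv:2211.17018, 2022.

[11] J. J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299, 1965.

[12] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103(1):127–152, 2005.

[13] Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 140(1):125–161, 2013.

[14] J. Park. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630.
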